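# Graph estimation from one Gaussian matrix without separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** One $f\times m$ Gaussian matrix suffices to estimate sparse row and column graphs when its covariance is a Kronecker product. We show that separability is not needed. We allow the precision matrix to be a sum of a bounded number of Kronecker products, with all factors unknown and sparse. The expected row and column Gram matrices may then carry no information about the graphs. Under bounded degrees, bounded eigenvalues and a nondegenerate Kronecker spectrum, we estimate the precision matrix from one observation at the minimax rate $\sqrt{\log(m\vee f)/(m\wedge f)}$ in the operator norm. This is the rate known for the separable model. The same bound holds entrywise, which yields both graphs. The estimator runs in polynomial time whenever $f$ and $m$ are polynomially related. Without nondegeneracy, the rate remains attainable in the normalized Frobenius norm, and every fixed accuracy is attainable in polynomial time. A low-degree bound indicates that vanishing error is then computationally hard.

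## 1. Introduction

Expression studies and spatiotemporal records often produce a single data matrix in which both the rows and the columns are dependent. One would like to know which rows are conditionally dependent given the other rows, and likewise for the columns. With no replicates, this requires a structural assumption.

Let $X$ be a centered Gaussian $f\times m$ matrix with $f\le m$. Let $\Sigma$ be the covariance of $x=\operatorname{vec}X$, and let $\Omega=\Sigma^{-1}$. Zhou [22] showed that one matrix is enough if $\Sigma$ is separable, that is, a single Kronecker product, and the two graphs are sparse. For bounded degrees and eigenvalues, the Gemini estimator of that paper attains the operator norm rate
$$\lambda=\sqrt{\log m/f}.$$
Separability is a strong restriction, and later work replaced it with other fixed forms, such as a Kronecker sum [8, 11] or its square [20]. All of these are instances of
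$$\Omega=\sum_{k=1}^K A_k\otimes B_k,\qquad A_k\in\mathbb R^{m\times m},\ B_k\in\mathbb R^{f\times f}\ \text{ sparse}. \tag{1}$$
This paper asks whether the general model (1) can be learned from one matrix.

The difficulty appears already for $K=2$. Let $J_m$ and $J_f$ be the adjacency matrices of perfect matchings of the columns and of the rows, and let
$$\Sigma=I+\rho\,J_m\otimes J_f,\qquad \Omega=\frac{I-\rho\,J_m\otimes J_f}{1-\rho^2}. \tag{2}$$
Each entry of $X$ has correlation $\rho$ with one other entry. Yet $\mathbb E X^TX=fI$ and $\mathbb EXX^T=mI$, whatever the matchings are. Gemini works by estimating these two expectations, so it cannot find the graphs. To see that two rows are dependent, one must first know how to pair the columns, and conversely. Thus (1) contains the alignment of correlated random matrices as a special case.

### 1.1. Approach and contributions

We prove the following.

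1. Every bounded-degree, well-conditioned, nondegenerate model (1) can be estimated from one matrix at the minimax rate $\lambda$. This takes polynomial time when $m\le f^\kappa$ for a fixed $\kappa$ (Theorems 3.1 and 3.2).
2. For an arbitrary Gaussian matrix with bounded covariance, one can compute in polynomial time an estimate that competes with the best sparse sum of Kronecker products, up to a factor of three and any fixed additive error (Theorem 3.3).
3. The nondegeneracy condition cannot simply be dropped (Section 3.2).

The main step is the second. We guess a constant number of column edges and use them to discard most pairs of rows. We also guess a constant number of row edges and use them to weight the columns in the Gram matrix $XX^T$. The row factors then appear among the leading eigenvectors of a sum of Kronecker products of weighted Gram matrices, restricted to the surviving pairs. The noise bound for this restriction has no logarithm of the dimension, so a constant number of guesses suffices. A Flip-Flop iteration then reduces a small constant error to $O(\lambda)$, using the same matrix $X$ throughout.

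Section 2 defines the estimators and Section 3 states the results. Sections 4 and 5 give the main technical bounds, and Section 6 concludes. All proofs are in the appendices.

### 1.2. Notation

Rows are indexed by $i,j$ and columns by $a,b$. The columns of $X$ are $x^a$. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, Frobenius and entrywise maximum norms.

For an $mf\times mf$ matrix $\Psi=(\Psi_{ia,jb})$, put $\|\Psi\|_N=\|\Psi\|_F/\sqrt{mf}\le\|\Psi\|_2$. Its blocks are $\Psi_{ab}=(\Psi_{ia,jb})_{i,j}$ and $\Psi^{ij}=(\Psi_{ia,jb})_{a,b}$. Its rearrangement [19] is the $f^2\times m^2$ matrix $\mathcal R(\Psi)_{ij,ab}=\Psi_{ia,jb}$. We identify square matrices with vectors indexed by ordered pairs, so $\mathcal R(A\otimes B)$ is the outer product of $B$ and $A$. The rank of $\mathcal R(\Psi)$ is the *separation rank* of $\Psi$. We put $R=\mathcal R(\Sigma)$.

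A *pattern* is a set of ordered pairs. It has degree at most $d$ if every index occurs at most $d$ times in each of the two positions. The coordinate projection onto a pattern $S$ is $P_S$.

Let $\mathcal K(K,d)$ be the set of $\Psi$ of separation rank at most $K$ such that $\mathcal R(\Psi)=P_S\mathcal R(\Psi)P_T$ for some patterns $S,T$ of degree at most $d$. Such a matrix satisfies $\|\Psi\|_2\le d^2\|\Psi\|_{\max}$. The subset with $\|\Psi\|_{\max}\le L$ is $\mathcal K(K,d,L)$. Sums, products and transposes of matrices from these classes lie in classes of the same kind, with parameters that do not depend on $m$ or $f$.

Constants $C,c>0$ may change from line to line. They depend only on the parameters that are fixed in the statement at hand.

## 2. The model and the method

### 2.1. Problem definition: Row and column graphs

Columns $a\ne b$ are conditionally independent given the other columns exactly when $\Omega_{ab}=0$. The *column graph* therefore has the edges $\{a,b\}$ with $\Omega_{ab}\ne0$. The *row graph* has the edges $\{i,j\}$ with $\Omega^{ij}\neq0$. For a separable model these are the graphs of [22]. The factors in (1) need not be symmetric or positive definite, and none of them is known.

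We use one projection repeatedly. Let $\mathcal D(d,L)$ be the set of square matrices with entries in $[-L,L]$ and support of degree at most $d$. Let $\mathcal P_{d,L}Z$ be a nearest point to $Z$ in this set, in the Frobenius norm. It is obtained by clipping the entries of $Z$ and keeping those on a pattern that maximizes $\sum g(Z_{ab})$, where $g(z)=z^2-(|z|-L)_+^2$. This is a weighted bipartite $b$-matching problem, which is solvable in polynomial time.

### 2.2. The seeded spectral estimator

The inputs are a bound $M\ge1$ on $\|\Sigma\|_2$, an integer $D$, an accuracy $\varepsilon\in(0,1)$, and $\kappa$ with $m\le f^\kappa$. Let $t$ be a large integer depending only on these four numbers. Set
$$\tau=\frac{\varepsilon}{7D^{3/2}},\quad \ell=\frac{8M^{3/2}}{\tau},\quad L_0=\frac{M\sqrt D}{\varepsilon},\quad r=2\lceil2\kappa+2\rceil,\quad q=\lceil f/t^3\rceil .$$
Let $\phi$ clip to $[-\ell,\ell]$, and put $Y_{ia}=\phi(X_{ia})$. For a list $\mathbf i=(i_1,\dots,i_r)$ of rows, define the weighted Gram matrix
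$$W(\mathbf i)=X\operatorname{diag}(s(\mathbf i))X^T,\qquad s_a(\mathbf i)=Y_{i_1a}\cdots Y_{i_ra}. \tag{3}$$

A *seed* specifies, for each $k\le D$ and $l\le t$, two signs $\chi_{kl},\chi'_{kl}$, two columns $a_{kl},b_{kl}$, and two lists $\mathbf i_{kl},\mathbf j_{kl}$ of $r$ rows. For every seed we do the following.

1. *Screening.* Compute $z_{ij}=\max_k|t^{-1}\sum_l\chi_{kl}Y_{ia_{kl}}Y_{jb_{kl}}|$. For $\tau_1\ge\tau_2$, let
$$S(\tau_1,\tau_2)=\big\{(i,j):\ z_{ij}\ge\tau_1,\ \#\{j':z_{ij'}\ge\tau_2\}\le q,\ \#\{i':z_{i'j}\ge\tau_2\}\le q\big\}.$$
This pattern has degree at most $q$. Take $S=S(5\tau,3\tau)$.

2. *Spectral step.* With the indexing $(W\otimes W')_{ij,i'j'}=W_{ii'}W'_{jj'}$, form
$$Q=\frac1t\sum_{k,l}\chi'_{kl}\,W(\mathbf i_{kl})\otimes W(\mathbf j_{kl}).$$
Let $\Pi$ project onto the eigenvectors of the $t$ largest eigenvalues of $P_SQP_S$. Take a $(1/t)$-net, with at most $(3t)^t$ points, of the unit ball of its range.

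3. *Least squares.* For every $D$-tuple $g_1,\dots,g_D$ from the net, put $\hat B_k=\mathcal P_{D,L_0}(\sqrt f g_k)$. Minimize
$$\|\Psi\|_F^2-2x^T\Psi x,\qquad \Psi=\sum_kA_k\otimes\hat B_k, \tag{4}$$
over $A_1,\dots,A_D$ with entries in $[-M,M]$ and a common support of degree at most $D$.

The estimator $\hat\Sigma$ is the candidate with the smallest value of (4) over all seeds and tuples.

The criterion (4) is a sum over the pairs $(a,b)$. Step 3 thus consists of $m^2$ quadratic programs of dimension $D$ and one $b$-matching problem. There are at most $m^{C}$ seeds, so the total time is polynomial. We count arithmetic operations and treat spectral decomposition as a polynomial-time primitive.

To obtain an initial precision estimate, we symmetrize $\hat\Sigma$, clip its eigenvalues to $[1/M,M]$, and invert.

### 2.3. The Flip-Flop refinement

Let $d,M,\gamma$ be as in (A1)–(A3) below. Put $L=2M/\gamma$ and $\mathcal P=\mathcal P_{d,L}$. Given a current estimate $\tilde\Omega$, one round has three steps.

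1. Let $(\tilde c_k,\tilde u_k,\tilde v_k)$ be the singular triples of $\mathcal R(\tilde\Omega)/\sqrt{mf}$ with $\tilde c_k>\gamma/2$. Put $\hat B_k=\mathcal P(\sqrt f\tilde u_k)$ and $\hat A_k=\mathcal P(\sqrt m\tilde v_k)$.

2. For each column $a$, minimize
$$\frac1f\Big\{\frac12\Big\|\sum_{b,k}\theta_{bk}\hat B_kx^b\Big\|_2^2-\sum_k\theta_{ak}\operatorname{tr}\hat B_k\Big\} \tag{5}$$
over arrays $\theta$ with at most $d$ nonzero rows, by enumerating supports. Place $\theta_{bk}$ in entry $(a,b)$ of the $k$th of a list of $m\times m$ matrices. Apply $\mathcal P$ to these matrices to get $\hat\alpha_k$. Obtain $\hat\beta_k\in\mathbb R^{f\times f}$ in the same way from the rows of $X$ and the $\hat A_k$. Set
$$\hat\Omega=\sum_k\tilde c_k^{-1}\hat\alpha_k\otimes\hat\beta_k .$$

3. Put $\Psi=2\hat\Omega-\hat\Omega xx^T\hat\Omega$, and compute
$$\beta_k^+=\mathcal P\Big(\frac{\mathcal R(\Psi)\hat A_k}{m}\Big),\qquad \alpha_k^+=\mathcal P\Big(\frac{\mathcal R(\Psi)^T\hat B_k}{f}\Big),\qquad c^+_{kl}=\frac{\langle\Psi,\hat A_l\otimes\hat B_k\rangle}{mf}.$$
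Let $\beta^+$ and $\alpha^+$ have columns $\beta_k^+$ and $\alpha_k^+$. The next estimate is defined by $\mathcal R(\tilde\Omega^+)=\beta^+(c^+)^{-1}(\alpha^+)^T$.

We run $\lceil\log_2m\rceil+1$ rounds and return the symmetric part of the last $\hat\Omega$. If a step is undefined, we return the identity.

## 3. Theoretical results

Fix integers $K,d$ and numbers $M\ge1$, $\gamma\in(0,1]$. We use three assumptions.

- **(A1)** $\Omega\in\mathcal K(K,d)$. Equivalently, $\Omega$ has separation rank at most $K$ and both graphs have maximum degree less than $d$.
- **(A2)** The eigenvalues of $\Omega$ lie in $[1/M,M]$.
- **(A3)** The nonzero singular values of $\mathcal R(\Omega)/\sqrt{mf}$ are at least $\gamma$.

**Theorem 3.1.** *Fix $\kappa\ge1$. There are $D,\varepsilon,t,C_0$, depending only on $K,d,M,\gamma,\kappa$, with the following property. Suppose that (A1)–(A3) hold and $C_0\le f\le m\le f^\kappa$. Then the estimator $\hat\Omega$ of Section 2 is computed from the single matrix $X$ in time $m^{C_0}$. With probability at least $1-m^{-2}$ it is positive definite and*
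$$\|\hat\Omega-\Omega\|_{\max}+\|\hat\Omega-\Omega\|_2+\|\hat\Omega^{-1}-\Sigma\|_2\le C_0\sqrt{\frac{\log m}{f}}. \tag{6}$$

On this event, thresholding the entries of $\hat\Omega$ at $C_0\lambda$ produces no false edge. It finds every edge whose block has an entry of size greater than $2C_0\lambda$. If all edges have this property, both graphs are recovered exactly.

The next theorem places no limit on computation or on the aspect ratio.

**Theorem 3.2.** *Let $\log m\le f\le m$, with $m$ sufficiently large.*

*(i) Under (A1) and (A2), some estimator satisfies $\|\hat\Omega-\Omega\|_N\le C\lambda$ with probability at least $1-e^{-m}$.*

*(ii) If also (A3) holds and $f\ge C\log m$, some estimator satisfies (6) with probability at least $1-m^{-2}$, with a constant depending only on $K,d,M,\gamma$.*

*(iii) Let $d,M\ge2$. For every estimator there is an $\Omega$ satisfying (A1)–(A3) under which $\|\hat\Omega-\Omega\|_2\ge\|\hat\Omega-\Omega\|_N\ge c\lambda$ with probability at least $1/2$.*

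### 3.1. Discussion

For a separable model, (A3) follows from (A2) with $\gamma=1/M$. In that case (6) is the rate of [22, Theorem 3.3] for bounded degrees. Dropping separability therefore changes the minimax risk by at most a constant factor.

For a Kronecker sum $A\otimes I+I\otimes B$, (A3) holds if $A$ and $B$ are at Frobenius distance at least $c\sqrt m$ and $c\sqrt f$ from the multiples of the identity. In (2) it holds with $\gamma=\rho$ for $0<\rho\le1/2$. One estimator covers all these cases without being told the form of the model.

Our degrees are fixed, whereas [22] lets them grow. The exponent $C_0$ is large, and we do not propose the search over seeds as a practical method. The refinement can be used with any sufficiently accurate initial estimate.

### 3.2. Relaxing the nondegeneracy assumption

Some condition like (A3) is needed for (6). For a coordinate vector $e_1\in\mathbb R^{mf}$, the precision matrices $I$ and $I+e_1e_1^T$ satisfy (A1) and (A2) with $K=M=2$. They are at operator distance one, and the two laws differ only in the variance of one entry.

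In the normalized Frobenius norm, any fixed accuracy can be reached without (A3). The following bound does not even require the model to be correct.

**Theorem 3.3.** *Fix $D,M,\varepsilon,\kappa$. There are $t$ and $C$ such that, if $\|\Sigma\|_2\le M$ and $C\le f\le m\le f^\kappa$, the estimator of Section 2.2 runs in time $m^C$ and satisfies*
$$\|\hat\Sigma-\Sigma\|_N\le3\min_{\Psi\in\mathcal K(D,D)}\|\Psi-\Sigma\|_N+13\varepsilon$$
*with probability at least $1-m^{-3}$.*

There is evidence that the exponent must grow as the accuracy or $\gamma$ tends to zero. Let $f$ and $m$ be even. Under $\mathbb P_0$, let $\Sigma=I$. Under $\mathbb P_1$, let $\Sigma$ be as in (2), where $J_m$ and $J_f$ are independent uniform matchings of the first half of the indices to the second half.

**Proposition 3.4.** *For $0<\rho\le1/2$, every polynomial $p$ of degree at most $1/(4\rho^2)$ satisfies*
$$|\mathbb E_1p(X)-\mathbb E_0p(X)|\le4\rho\sqrt{\operatorname{Var}_0p(X)}.$$

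An estimator with $\|\hat\Omega-\Omega\|_N<\rho/2$ distinguishes these two laws, and by Theorem 3.2(i) one exists when $\rho\ge C\lambda$. For $\rho=f^{-\alpha}$ with $0<\alpha<1/2$, however, polynomials of degree up to $f^{2\alpha}/4$ fail to separate them. This is the usual low-degree evidence of computational hardness [12]. It is not a lower bound against all algorithms.

### 3.3. Related work

Sparse separable models were studied in [14, 18, 22], Kronecker sums in [8, 11], and Sylvester models in [20]. See [21] for a survey. Each of these has one unknown factor per axis. Kronecker PCA [17] treats general sums without sparsity. From $n$ replicates its error bound in $\|\cdot\|_N$ is at best of order $\sqrt{K(m^2+f^2)/(nmf)}$, which does not vanish at $n=1$. We know of no earlier polynomial-time guarantee for (1) from one matrix. Theorem 3.2(i) is an entropy argument in the spirit of the one-sample results for Ising models in [4].

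The closest algorithmic result is that of Ding and Li [6]. They match two Wigner matrices of any constant correlation in polynomial time, and they also enumerate a constant number of seeds. Their iteration is designed for a hidden permutation with independent, identically distributed pairs of entries. Here the hidden objects are several signed sparse matrices, the dependence is otherwise arbitrary, and $m/f$ may grow polynomially. The idea of guessing a few vertices to strengthen a spectral method comes from the planted clique algorithm of [1], and appears for sparse PCA in [15]. Proposition 3.4 adapts the orbit counting of Ding, Du and Li [5].

Several tools are borrowed. The moment comparison in Lemma 4.2 is in the style of [2], and the seeds in Appendix B are drawn by Maurey's sampling method. Criterion (5) is a form of score matching [9]. The correction $2\hat\Omega-\hat\Omega xx^T\hat\Omega$ is the de-sparsifying step of [10], and (15) is the generalized Nyström identity.

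## 4. Concentration bounds for weighted Gram matrices

In this section we assume only that $\|\Sigma\|_2\le M$ and $2\le f\le m$. The first bound is uniform, which allows us to reuse the data.

**Lemma 4.1.** *Fix $K,d,L$. With probability at least $1-e^{-m}$,*
$$\frac{|\langle xx^T-\Sigma,\Psi\rangle|}{mf}\le C(\lambda\|\Psi\|_N+\lambda^2)\qquad\text{for all }\Psi\in\mathcal K(K,d,L).$$

For an $f\times f$ matrix $Z$ and $1\le q\le f$, let $\nu(Z)$ be the largest operator norm of a $q\times q$ submatrix. Put $h=q\log(ef/q)$. The next lemma shows why screening reduces the noise.

**Lemma 4.2.** *Let $S$ be a fixed pattern of degree at most $q$, and let $Z$ be fixed.*

*(a) For every $G$, $\|P_S(G\otimes Z)P_S\|_2\le\|G\|_F\,\nu(Z)$.*

*(b) If $G$ is centered Gaussian with covariance at most $\sigma^2I$, then $\mathbb E\|P_S(G\otimes Z)P_S\|_2\le C\sigma\sqrt f\,\nu(Z)$.*

*Both bounds also hold for $Z\otimes G$.*

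When $m\gg f$, the unknown mean of a Gram matrix is much larger than its fluctuations, and it is the fluctuations that carry the signal. The product weights in (3) remove the mean.

**Lemma 4.3.** *Fix $\ell,r,C_1$. Draw $i_1,\dots,i_r$ independently from a distribution whose probabilities are at most $C_1/f$. Then $\mathbb E_{\mathbf i}\|\mathbb E_XW(\mathbf i)\|_F^2\le Cm^2f^{1-r/2}$.*

The main estimate allows the pattern to depend on the data.

**Theorem 4.4.** *Fix $\ell$ and $r$. Let $\mathbf i,\mathbf j$ be lists such that $W=W(\mathbf i)$ and $W'=W(\mathbf j)$ satisfy $\|\mathbb EW\|_F,\|\mathbb EW'\|_F\le1$. Let $\mathcal F$ be generated by a fixed collection of $n_0$ rows and columns of $X$ that includes the rows in both lists. Let $S$ be an $\mathcal F$-measurable pattern of degree at most $q$. With $w_{ab}=s_a(\mathbf i)s_b(\mathbf j)$,*
$$\mathbb E\big\|P_S\{W\otimes W'-R\operatorname{diag}(w)R^T\}P_S\big\|_2\le Cn_0m\sqrt{fh}. \tag{7}$$
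*Moreover, $\mathbb P(\|W\|_2>C\sqrt{mf})\le e^{-f}$. Here $C$ depends only on $M,\ell,r$.*

The signal has size of order $mf$. With $n_0\le Ct$ and $q=\lceil f/t^3\rceil$, the right side of (7) is at most $Cmf\sqrt{\log t/t}$ for large $f$. A large constant $t$ is therefore enough.

## 5. Analysis of the Flip-Flop refinement

Step 2 converts a Frobenius bound into an entrywise bound. Step 3 then squares the error.

**Theorem 5.1.** *Assume (A1)–(A3) and $f\ge C\log m$. There are a constant $e_0>0$ and an event of probability at least $1-m^{-3}$ on which the following holds. For every input with $e=\|\tilde\Omega-\Omega\|_N\le e_0$, the round is well defined and*
$$\|\hat\Omega-\Omega\|_{\max}+\|\hat\Omega-\Omega\|_2\le C(e+\lambda),\qquad\|\tilde\Omega^+-\Omega\|_N\le C(e^2+\lambda).$$

The event does not depend on $\tilde\Omega$, so the input may be any function of $X$.

## 6. Conclusion

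Sparse row and column graphs can be estimated from one matrix throughout the nondegenerate models of bounded separation rank, at the rate of the separable model. The cost of this generality is computational, since the problem contains matrix alignment. It remains open to obtain polynomial time throughout the range $f=m^{o(1)}$, and to find the sharp dependence on growing $K$ and $d$.

## Appendix A. Proofs for Section 4

Let $Z$ be a centered Gaussian vector with covariance at most $MI$. We use the following standard facts.

- **(G1)** If $\mathbb P(Z\in\mathcal G)\ge1/2$, then $\operatorname{dist}(Z,\mathcal G)\le\sqrt{2Mp}$ with probability at least $1-e^{-p}$. A 1-Lipschitz function of $Z$ is within $\sqrt{2Mp}$ of its mean with probability at least $1-2e^{-p}$ [3].
- **(G2)** $\operatorname{Var}F(Z)\le M\,\mathbb E\|\nabla F(Z)\|_2^2$ for locally Lipschitz $F$ [3].
- **(G3)** $|Z^T\Psi Z-\mathbb EZ^T\Psi Z|\le2M(\sqrt p\|\Psi\|_F+p\|\Psi\|_2)$ with probability at least $1-2e^{-p}$ [13].
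- **(G4)** Let $F$ be a polynomial map into a normed space and $Z'$ an independent copy of $Z$. Then $\mathbb E\|F(Z)-\mathbb EF(Z)\|\le\frac\pi2\mathbb E\|\partial_{Z'}F(Z)\|$, where $\partial_{Z'}$ is the directional derivative [16].
- **(G5)** $\mathbb EF(Z)\le\mathbb EF(\sqrt MG)$ for convex $F$ and standard Gaussian $G$. This is Jensen's inequality, since $\sqrt MG$ has the law of $Z$ plus an independent centered Gaussian.

A standard Gaussian $f\times m$ matrix has expected norm at most $\sqrt f+\sqrt m$ [7]. By (G1) and (G5), $\mathbb E\|X\|_2^2\le Cm$.

**Proof of Lemma 4.1.** There are at most $(m+1)^{2dm}$ pairs of patterns. For each pair, $\mathcal R(\Psi)=UV^T$, where $U$ and $V$ have at most $2Kdm$ free entries in total, each bounded by $Cm$. Hence $\mathcal K(K,d,L)$ contains a Frobenius $(mf)^{-1}$-net of size $\exp(Cm\log m)$. Apply (G3) on the net with $p=C'm\log m=C'\lambda^2mf$, using $\|\Psi\|_2\le d^2L$. To pass to the whole class, use $\|xx^T-\Sigma\|_F\le Cmf$, which holds with probability at least $1-e^{-2m}$. ∎

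**Proof of Lemma 4.2.** Let $S_i=\{j:(i,j)\in S\}$. The matrix $H=P_S(G\otimes Z)P_S$ has $(i,i')$ block $G_{ii'}Z_{S_i,S_{i'}}$, whose norm is at most $|G_{ii'}|\nu(Z)$. This gives (a).

For (b), by (G5) we may take $G$ standard. Expand $\mathbb E\operatorname{tr}(HH^T)^p$ over block indices. Each term is a moment of independent standard normals times the trace of a product of $2p$ submatrices of $Z$. The moment is nonnegative, and the trace is at most $q\nu(Z)^{2p}$ in absolute value. Therefore
$$\mathbb E\|H\|_2^{2p}\le q\,\nu(Z)^{2p}\,\mathbb E\operatorname{tr}(GG^T)^p\le f^2\nu(Z)^{2p}\,\mathbb E\|G\|_2^{2p}.$$
Take $p=\lceil\log f\rceil$, for which $(\mathbb E\|G\|_2^{2p})^{1/2p}\le C\sqrt f$. For $Z\otimes G$, group the pairs by their second index. ∎

**Proof of Lemma 4.3.** Let $\pi$ be the sampling distribution, and let $\xi,\xi'$ be independent copies of $x^a$. Then
$$\mathbb E_{\mathbf i}\big\|\mathbb E_X[s_a(\mathbf i)x^a(x^a)^T]\big\|_F^2=\mathbb E\Big[\Big(\sum_i\pi_i\phi(\xi_i)\phi(\xi_i')\Big)^r\langle\xi,\xi'\rangle^2\Big].$$
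Given $\xi'$, the inner sum is an odd function of $\xi$ with Lipschitz constant at most $\ell\|\pi\|_2\le C/\sqrt f$. By (G1), its moment of order $2r$ is at most $Cf^{-r}$. Also $\mathbb E\langle\xi,\xi'\rangle^4\le Cf^2$. By Cauchy–Schwarz, the display is at most $Cf^{1-r/2}$. Sum over $a$ by the triangle inequality in $L^2$. ∎

**Proof of Theorem 4.4.** Write $s=s(\mathbf i)$. Its entries are bounded by $C$, and $X\mapsto s$ is $C$-Lipschitz from the Frobenius to the Euclidean norm. Bounds proved for $W$ apply equally to $W'$.

*Step 1: submatrices of $W$.* Fix unit vectors $u,v\in\mathbb R^f$. Put $\xi=X^Tu$, $\eta=X^Tv$ and $F=u^TWv=\sum_as_a\xi_a\eta_a$. Let $V=\sum_a(\xi_a^2+\eta_a^2+\xi_a^2\eta_a^2)$. Then $\|\nabla F\|^2\le CV$, $\mathbb EV\le Cm$ and $|\mathbb EF|\le1$. By (G2), the set on which $|F|\le C\sqrt m$ and $V\le Cm$ has probability at least $1/2$.

If $X^\circ$ is in this set and $X=X^\circ+E$, then
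$$|F-F^\circ|\le\Big|\sum_a(s_a-s_a^\circ)\xi_a^\circ\eta_a^\circ\Big|+\Big|\sum_as_a(\xi_a\eta_a-\xi_a^\circ\eta_a^\circ)\Big|\le C(\sqrt m\|E\|_F+\|E\|_F^2).$$
By (G1), for $p\geq1$ we have $|F|\le C(\sqrt{mp}+p)$ with probability at least $1-e^{-p}$.

Take $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $q$. Then $\nu(W)$ is at most twice the maximum of $|u^TWv|$ over at most $e^{Ch}$ fixed pairs. Since $1\le h\le f\le m$, a union bound and integration of the tail give
$$\mathbb E\nu(W)^2\le Cmh. \tag{8}$$
The same union bound with $q=f$ gives the last assertion of the theorem.

*Step 2: conditional fluctuations.* Write $X=\mu+\tilde X$ with $\mu=\mathbb E[X\mid\mathcal F]$. The Gaussian matrix $\tilde X$ is independent of $\mathcal F$ and has covariance $\tilde\Sigma\preceq\Sigma$. The covariance $\Sigma-\tilde\Sigma$ of $\mu$ has norm at most $M$ and rank at most $n_0m$. Thus
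$$\mathbb E\|\mu\|_F^2\le Mn_0m,\qquad\|\Sigma-\tilde\Sigma\|_F\le M\sqrt{n_0m}. \tag{9}$$

Given $\mathcal F$, the weights and $S$ are fixed, so we may apply (G4) in the variable $\tilde X$. The derivative of $W\otimes W'$ in the direction of an independent copy $Z$ of $\tilde X$ is $G\otimes W'+W\otimes G'$. Here
$$G=Z\operatorname{diag}(s)X^T+X\operatorname{diag}(s)Z^T,$$
and $G'$ is defined likewise. Given $X$, each of $G,G'$ is centered Gaussian with covariance at most $C\|X\|_2^2I$. Lemma 4.2(b) and (8) yield
$$\mathbb E\big\|P_S\{W\otimes W'-\mathbb E[W\otimes W'\mid\mathcal F]\}P_S\big\|_2\le C\sqrt f\,\mathbb E\big[\|X\|_2(\nu(W)+\nu(W'))\big]\le Cm\sqrt{fh}.$$

*Step 3: the conditional mean.* Write $W=W_0+W_1+W_2$, where $W_0=\mathbb E[W\mid\mathcal F]$, the term $W_1$ is linear in $\tilde X$, and $W_2$ is the centered quadratic term. Odd moments vanish, so
$$\mathbb E[W\otimes W'\mid\mathcal F]=W_0\otimes W_0'+\mathbb E[W_1\otimes W_1'\mid\mathcal F]+\mathbb E[W_2\otimes W_2'\mid\mathcal F].$$

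For the first term, $W_0=\sum_as_a\{\tilde\Sigma_{aa}+\mu^a(\mu^a)^T\}$. Here $s_a$ is a function of the column $\mu^a$, because $\mu=X$ on the conditioning rows. Apply (G2) entrywise in the variable $\mu$:
$$\mathbb E\|W_0-\mathbb EW\|_F^2\le C\sum_a\mathbb E\big(f+\|\mu^a\|_2^4+f\|\mu^a\|_2^2\big)\le Cn_0mf.$$
We used (9) and $\mathbb E\|\mu^a\|_2^4\le3Mf\,\mathbb E\|\mu^a\|_2^2$. Jensen's inequality and (8) give $\mathbb E\nu(W_0')^2\le Cmh$. By Lemma 4.2(a), the first term restricted to $S$ has expected norm at most $C\sqrt{n_0}\,m\sqrt{fh}$.

For the second term, $W_1=\tilde X\operatorname{diag}(s)\mu^T+\mu\operatorname{diag}(s)\tilde X^T$ is conditionally Gaussian. Summing the variances of its entries gives $\mathbb E[\|W_1\|_F^2\mid\mathcal F]\le Cf\|\mu\|_F^2$. The nets of Step 1 give $\mathbb E[\nu(W_1')^2\mid\mathcal F]\le Ch\|\mu\|_F^2$. By Lemma 4.2(a) and (9), this term contributes at most $Cn_0m\sqrt{fh}$.

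By the Gaussian fourth moment formula, the $(ij,i'j')$ entry of the third term is
$$\sum_{a,b}w_{ab}\tilde\Sigma_{ia,jb}\tilde\Sigma_{i'a,j'b}+\sum_{a,b}w_{ab}\tilde\Sigma_{ia,j'b}\tilde\Sigma_{jb,i'a}.$$
The first sum defines the matrix $\mathcal R(\tilde\Sigma)\operatorname{diag}(w)\mathcal R(\tilde\Sigma)^T$. By (9), it is within $Cm\sqrt{n_0f}$ of $R\operatorname{diag}(w)R^T$. After a permutation of columns, the second sum defines
$$\sum_a\sum_bw_{ab}(\tilde\Sigma_{ab}\otimes I)(I\otimes\tilde\Sigma_{ba}).$$
For each $a$, the inner sum is a block row of norm at most $M$, times a bounded diagonal matrix, times a block column of norm at most $M$. The double sum thus has norm at most $Cm$. Adding the bounds proves (7). ∎

## Appendix B. Proof of Theorem 3.3

In this appendix the constants $C,c$ do not depend on $t$. We choose $t$ large first and then take $f$ large.

*Step 1: the target.* The rows of $R$ have norm at most $M\sqrt m$, its columns have norm at most $M\sqrt f$, and $\|R\|_F\le M\sqrt{mf}$.

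Let $\delta$ be the minimum in the theorem, attained on the patterns $S_0,T_0$. A minimizer is given by the leading $D$ singular triples $(\sigma_k,u_k,v_k)$ of $P_{S_0}RP_{T_0}$. Discard the triples with $\sigma_k<\varepsilon\sqrt{mf/D}$, and let $R_*=\sum\sigma_ku_kv_k^T$ be the sum over the rest. Then
$$\|R-R_*\|_F\le(\delta+\varepsilon)\sqrt{mf},\qquad\sigma_ku_k=P_{S_0}Rv_k,\qquad\sigma_kv_k=P_{T_0}R^Tu_k. \tag{10}$$
If $R_*=0$, the feasible matrix $\Psi=0$ satisfies (14) below, and we go directly there. Otherwise, for the purpose of drawing seeds, repeat one triple so that the list has length $D$.

By (10), $\|u_k\|_\infty\le L_0/\sqrt f$ and $\|v_k\|_\infty\le L_0/\sqrt m$. Hence $\sqrt f/L_0\le\|u_k\|_1\le\sqrt{Df}$, and similarly for $v_k$. The vectors $\bar u_k=u_k/\|u_k\|_1$ and $\bar v_k=v_k/\|v_k\|_1$ have entries bounded by $C/f$ and $C/m$.

Draw a random seed $\omega$, independently of $X$ and independently over $k,l$, as follows.

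- Draw $(a_{kl},b_{kl})$ from the distribution $|\bar v_k|$. Let $\chi_{kl}$ be the sign of $v_k$ at this pair.
- Draw $r$ independent pairs from $|\bar u_k|$. Their first and second coordinates form $\mathbf i_{kl}$ and $\mathbf j_{kl}$. Let $\chi'_{kl}$ be the product of the signs of $u_k$ at these pairs.

Any given row or column occurs in $\omega$ with probability at most $Ct/f$.

Let $R^Y_{ij,ab}=\mathbb EY_{ia}Y_{jb}$. Since $|z-\phi(z)|\le z^2/\ell$, we have $\|R^Y-R\|_{\max}\le2\sqrt3M^{3/2}/\ell\le\tau/2$.

*Step 2: screening keeps the signal.* Put $\zeta_{ij}=\max_k|(R\bar v_k)_{ij}|$. Given $X$, the $k$th average in $z_{ij}$ has $t$ independent bounded terms, each with mean $\sum_{a,b}\bar v_k(a,b)Y_{ia}Y_{jb}$. This mean has expectation $(R^Y\bar v_k)_{ij}$, and by (G2) its variance is at most $C/m$. The inequalities of Hoeffding and Chebyshev give
$$\mathbb P(|z_{ij}-\zeta_{ij}|>\tau)\le p_0:=Ce^{-ct}+C/m.$$

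For each $i$,
$$\sum_j\zeta_{ij}^2\le\sum_k\|\bar v_k\|_2^2\sum_j\|\Sigma^{ij}\|_F^2\le C.$$
So at most $C$ indices $j$ have $\zeta_{ij}\ge\tau$, and $\mathbb E\#\{j:z_{ij}\ge2\tau\}\le C+fp_0$. The same holds with the two indices exchanged.

Let $S_-=S(6\tau,2\tau)$. By Markov's inequality, a pair with $\zeta_{ij}\ge7\tau$ lies outside $S_-$ with probability at most $p_0+2(C+fp_0)/q\le1/t$. The expected squared norm of the rows of $R_*$ lost in this way is at most $M^2mf/t$.

By (10), row $(i,j)$ of $R_*$ vanishes outside $S_0$ and has squared norm at most $D^2m\zeta_{ij}^2$. The rows with $\zeta_{ij}<7\tau$ therefore have total squared norm at most $49D^3\tau^2mf=\varepsilon^2mf$. Hence, with probability at least $0.99$,
$$\|R_*-P_{S_-}R_*\|_F\le2\varepsilon\sqrt{mf}. \tag{11}$$

*Step 3: the weights keep the signal.* Define
$$\bar w_{ab}=\frac1t\sum_{k,l}\chi'_{kl}s_a(\mathbf i_{kl})s_b(\mathbf j_{kl}),\qquad w^*_{ab}=\sum_k\big\{((R^Y)^T\bar u_k)_{ab}\big\}^r,\qquad Q^*=R\operatorname{diag}(w^*)R^T.$$
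Since $r$ is even, $0\le w^*_{ab}\le C$. We have $\mathbb E[\bar w_{ab}\mid X]=\sum_k\{\sum_{i,j}\bar u_k(i,j)Y_{ia}Y_{jb}\}^r$. The inner sums are bounded, and by (G2) they have variance at most $C/f$. So $\mathbb E|\bar w_{ab}-w_{ab}^*|\le C/\sqrt t$ for $f\ge t$. Summing over the columns of $R$ gives
$$\mathbb E\|R\operatorname{diag}(\bar w)R^T-Q^*\|_2\le Cmf/\sqrt t.$$

By Lemma 4.3 and the choice of $r$, with probability at least $1-Ct/f$ all lists in $\omega$ satisfy $\|\mathbb E_XW\|_F\le1$. For each such $\omega$, apply Theorem 4.4 with the pattern $S_+=S(4\tau,4\tau)$, and with $\mathcal F$ generated by all rows and columns in $\omega$. Here $n_0\le Ct$, so the right side of (7) is at most $Cmf\sqrt{\log t/t}$. By Markov's inequality, with probability at least $0.99$,
$$\|P_{S_+}(Q-Q^*)P_{S_+}\|_2\le\tfrac12t^{-1/3}mf. \tag{12}$$

Let $T_*=\{(a,b):w_{ab}^*\ge\tau^r\}$. Outside $T_*$ we have $|(R^T\bar u_k)_{ab}|\le2\tau$ for all $k$. Counting as in Step 2 gives
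$$\|R_*-R_*P_{T_*}\|_F\le\varepsilon\sqrt{mf}. \tag{13}$$

*Step 4: a good seed exists with high probability.* Call $(X,\omega)$ *good* if (11) and (12) hold, $\|X\|_2\le C\sqrt m$, $\max_a\|x^a\|_2\le C\sqrt f$, and all weighted Gram matrices of $\omega$ have norm at most $C\sqrt{mf}$. This has probability at least $0.9$. So the set $\mathcal G$ of matrices that are good with $\omega$-probability at least $1/2$ has probability at least $1/2$.

By (G1), with probability at least $1-m^{-4}$ we can write $X=X^\circ+E$ with $X^\circ\in\mathcal G$ and $\|E\|_F^2\le C\log m$. Fix such a decomposition. The part of $E$ on the rows and columns of $\omega$ has expected squared norm at most $Ct\log m/f$. Hence there is a seed, good for $X^\circ$, for which this part has norm $o(1)$ as $f\to\infty$.

For this seed, $\max_{i,j}|z_{ij}-z^\circ_{ij}|\le\tau$. It follows that
$$S_-(X^\circ)\subset S\subset S_+(X^\circ).$$
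Also $\|s-s^\circ\|_2=o(1)$ for each list, so
$$\|W-W^\circ\|_2\le C\|E\|_F(\|X^\circ\|_2+\|E\|_F)+\|s-s^\circ\|_2\,\|X^\circ\|_2\max_a\|(x^\circ)^a\|_2=o(\sqrt{mf}).$$
Thus $\|Q-Q^\circ\|_2=o(mf)$. For the actual data and this seed we conclude that
$$\|R_*-P_SR_*\|_F\le2\varepsilon\sqrt{mf},\qquad\|P_S(Q-Q^*)P_S\|_2\le t^{-1/3}mf.$$

*Step 5: the eigenspace yields a good candidate.* The matrix $P_SQ^*P_S$ is positive semidefinite with trace at most $Cmf$. Its eigenvalue number $t+1$ is therefore at most $Cmf/t$. By Weyl's inequality and Step 4,
$$\|(I-\Pi)P_SQ^*P_S(I-\Pi)\|_2\le Ct^{-1/3}mf.$$
Since $Q^*\succeq\tau^rRP_{T_*}R^T$, we get $\|(I-\Pi)P_SRP_{T_*}\|_2\le Ct^{-1/6}\sqrt{mf}$.

The matrix $H=(I-\Pi)P_SR_*P_{T_*}$ has rank at most $D$. Projecting onto its range gives
$$\|H\|_F\le\sqrt D\,\|(I-\Pi)P_SRP_{T_*}\|_2+\|R-R_*\|_F\le(\delta+2\varepsilon)\sqrt{mf}.$$
Together with (13) and Step 4, this shows that $\|(I-\Pi)R_*\|_F\le(\delta+5\varepsilon)\sqrt{mf}$.

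Choose net points $g_k$ within $1/t$ of $\Pi u_k$. Since $\sqrt fu_k\in\mathcal D(D,L_0)$,
$$\|\hat B_k/\sqrt f-u_k\|_F\le2\|(I-\Pi)u_k\|_F+2/t.$$
Take $A_k=\sigma_kv_k/\sqrt f$, with $A_k=0$ for the repeated triples. These matrices are supported on $T_0$, and by (10) their entries are at most $M$ in absolute value. So $\Psi=\sum_kA_k\otimes\hat B_k$ is feasible. The distinct $v_k$ are orthonormal, and hence
$$\|\Psi-\Sigma\|_N\le(\delta+\varepsilon)+2(\delta+5\varepsilon)+2M/t\le3\delta+12\varepsilon. \tag{14}$$

All feasible matrices lie in $\mathcal K(D,D^2,DML_0)$. Applying Lemma 4.1 to (4) gives $\|\hat\Sigma-\Sigma\|_N^2\le\|\Psi-\Sigma\|_N^2+C\lambda$. For large $f$ we have $C\lambda\le\varepsilon^2$. The total failure probability is at most $m^{-4}+e^{-m}\le m^{-3}$. ∎

## Appendix C. Proof of Theorem 5.1

Let $K$ now denote the exact separation rank. By the choice of constants, $e$ and $\lambda$ are as small as we need. We begin with three preliminaries.

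*The projection.* For $A\in\mathcal D(d,L)$,
$$\|\mathcal PZ-A\|_F^2\le2\langle Z-A,\mathcal PZ-A\rangle,\qquad\|\mathcal PZ-A\|_{\max}\le3\|Z-A\|_{\max}.$$
The first inequality restates the optimality of $\mathcal PZ$, and it implies $\|\mathcal PZ-A\|_F\le2\|Z-A\|_F$. For the second, let $\eta=\|Z-A\|_{\max}$. Kept entries have error at most $\eta$. An omitted entry $(a,b)$ of the support of $A$ could be inserted by deleting at most two kept entries outside that support. Hence $\min(Z_{ab}^2,L^2)\le g(Z_{ab})\le2\eta^2$, which gives $|A_{ab}|\le3\eta$.

*A reconstruction identity.* For $\mathbf A\in\mathbb R^{m^2\times K}$ and $\mathbf B\in\mathbb R^{f^2\times K}$, put
$$\beta=\mathcal R(\Omega)\mathbf A/m,\qquad\alpha=\mathcal R(\Omega)^T\mathbf B/f,\qquad c=\mathbf B^T\mathcal R(\Omega)\mathbf A/(mf).$$
If $c$ is invertible, then substituting a rank factorization of $\mathcal R(\Omega)$ shows that
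$$\mathcal R(\Omega)=\beta c^{-1}\alpha^T. \tag{15}$$

*The event.* Let $B_k/\sqrt f$ and $A_k/\sqrt m$ be orthonormal bases of the column and row spaces of $\mathcal R(\Omega)$. Each $B_k$ equals $\mathcal R(\Omega)v$ for some $v$ with $\|v\|_2\le1/(\gamma\sqrt m)$, and the rows of $\mathcal R(\Omega)$ have norm at most $M\sqrt m$. So $B_k\in\mathcal D(d,M/\gamma)$, and likewise for $A_k$. Define $\Gamma_{ak,bl}=\operatorname{tr}(B_k\Sigma_{ab}B_l^T)/f$.

With probability at least $1-m^{-3}$, the following statements hold, together with the analogues of (E2) and (E3) for rows.

- **(E1)** The conclusion of Lemma 4.1 holds, with sufficiently large constant parameters.
- **(E2)** $|\langle B_kx^a,B_lx^b\rangle/f-\Gamma_{ak,bl}|\le C\lambda$ for all $a,b,k,l$.
- **(E3)** Each column can be written as $x^a=\xi^a+\eta^a$ with $\|\xi^a\|_4\le Cf^{1/4}$ and $\|\eta^a\|_2\le C\sqrt{\log m}$.

Statement (E2) follows from (G3) for one fixed basis. It then holds for all orthonormal bases, at the cost of a factor $K$. Statement (E3) follows from (G1) applied to an $\ell_4$ ball. The rest of the proof is deterministic.

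*Step 1.* By Weyl's inequality, exactly $K$ triples are kept. We have $\tilde u_k=\mathcal R(\tilde\Omega)\tilde v_k/(\tilde c_k\sqrt{mf})$, so $\tilde u_k$ is within $2e/\gamma$ of the column space of $\mathcal R(\Omega)$. The same holds for $\tilde v_k$ and the row space. Project these vectors onto the true spaces and take polar factors. This gives bases as above with
$$\|\hat B_k-B_k\|_F\le Ce\sqrt f,\qquad\|\hat A_k-A_k\|_F\le Ce\sqrt m,\qquad\|\operatorname{diag}(\tilde c_k)-c\|_2\le Ce.$$
Here $\alpha,\beta,c$ are formed from these bases. The singular values of $c$ lie in $[\gamma,M]$, and $\alpha_k,\beta_k\in\mathcal D(d,M)$. Moreover $\Omega_{ab}=\sum_k(\alpha_k)_{ab}B_k$.

*Step 2.* Fix $a$. Let $F_\theta$ be the $f\times mf$ matrix whose $b$th block is $\sum_k\theta_{bk}B_k$, so that $\|F_\theta\|_F^2=f\|\theta\|_F^2$. For $\theta^*_{bk}=(\alpha_k)_{ab}$, the matrix $F_{\theta^*}$ is block row $a$ of $\Omega$. Hence $\Sigma F_{\theta^*}^T$ is block column $a$ of the identity, and
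$$\frac12\theta^T\Gamma\theta-\frac1f\sum_k\theta_{ak}\operatorname{tr}B_k=\frac1{2f}\operatorname{tr}\big(F_{\theta-\theta^*}\Sigma F_{\theta-\theta^*}^T\big)+\text{const}. \tag{16}$$
This quadratic has Hessian at least $I/M$ and is minimized at $\theta^*$.

We claim that the coefficients of (5) are within $C(e+\lambda)$ of those of (16). Put $E=\hat B_k-B_k\in\mathcal D(2d,2L)$. For the linear coefficients, $|\operatorname{tr}E|/f\le Ce$. For the quadratic ones, by (E2) it suffices to bound $\langle Ex^b,B'x^{b'}\rangle$ for $B'\in\mathcal D(d,L)$. In the decomposition (E3), the terms involving an $\eta$ are at most $C\lambda f$. The vector $\xi'=B'\xi^{b'}$ satisfies $\|\xi'\|_4\le Cf^{1/4}$, so the remaining term is at most
$$\|E\|_F\Big(\sum_{(i,j):E_{ij}\ne0}(\xi_i')^2(\xi_j^b)^2\Big)^{1/2}\le\|E\|_F\big\{d(\|\xi'\|_4^4+\|\xi^b\|_4^4)\big\}^{1/2}\le Cef.$$
This proves the claim.

It follows that the Hessian of (5) is at least $I/(2M)$ on arrays with at most $2d$ nonzero rows. Its gradient at $\theta^*$ has entries of size at most $C(e+\lambda)$. So a minimizer exists, and comparison with $\theta^*$ shows that it is within $C(e+\lambda)$ of $\theta^*$. After projection, $\|\hat\alpha_k-\alpha_k\|_{\max}\le C(e+\lambda)$. The same argument applies to $\hat\beta_k$.

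By (15), $\Delta=\hat\Omega-\Omega$ satisfies $\|\Delta\|_{\max}\le C(e+\lambda)$. Since $\hat\Omega\in\mathcal K(K,Kd,2KL^2/\gamma)$, we also have $\|\Delta\|_2\le C(e+\lambda)$.

*Step 3.* Direct expansion gives
$$\Psi-\Omega=-\Delta\Sigma\Delta-\hat\Omega(xx^T-\Sigma)\hat\Omega.$$
Let $\Phi=A\otimes B$ with $A,B\in\mathcal D(2d,2L)$. Applying (E1) to $\hat\Omega^T\Phi\hat\Omega^T$ yields
$$\frac{|\langle\Psi-\Omega,\Phi\rangle|}{mf}\le C(e^2+\lambda)\|\Phi\|_N+C\lambda^2. \tag{17}$$

Let $\alpha',\beta',c'$ be the quantities in (15) formed from the $\hat A_k$ and $\hat B_k$. Then $\|c'-c\|_2\le Ce$, so $c'$ has a bounded inverse. Also $\alpha'_k,\beta_k'\in\mathcal D(d,2M)\subset\mathcal D(d,L)$. By (17), $\|c^+-c'\|_2\le C(e^2+\lambda)$.

Put $y=\|\beta_k^+-\beta_k'\|_F/\sqrt f$. The first projection inequality and (17) give
$$y^2\le\frac2{mf}\big\langle\Psi-\Omega,\hat A_k\otimes(\beta_k^+-\beta_k')\big\rangle\le C(e^2+\lambda)y+C\lambda^2.$$
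Thus $y\le C(e^2+\lambda)$. Likewise $\|\alpha_k^+-\alpha_k'\|_F/\sqrt m\le C(e^2+\lambda)$. Since $\mathcal R(\Omega)=\beta'(c')^{-1}(\alpha')^T$ holds exactly, we obtain $\|\tilde\Omega^+-\Omega\|_N\le C(e^2+\lambda)$. ∎

## Appendix D. Proofs of Theorems 3.1 and 3.2 and Proposition 3.4

**Proof of Theorem 3.1.** Decrease $e_0$ so that $Ce_0\le1/2$ in Theorem 5.1. Suppose that the initial error is at most $e_0$. For small $\lambda$, the successive errors stay below $e_0$ and satisfy $e_{n+1}\le e_n/2+C\lambda$. The input to the last round thus has error at most $C\lambda$. Theorem 5.1 bounds the first two terms of (6), and symmetrization preserves these bounds. Positive definiteness and the bound on the third term then follow from (A2).

It remains to check the initial error. The matrix
$$\Sigma_n=M^{-1}\sum_{l<n}(I-\Omega/M)^l$$
satisfies $\|\Sigma_n-\Sigma\|_2\le M(1-M^{-2})^n$ and belongs to $\mathcal K((K+1)^n,d^n)$. Take $\varepsilon=e_0/(16M^2)$. Choose $n$ so that this error is at most $\varepsilon$, and put $D=\max(K+1,d)^n$. Theorem 3.3 gives $\|\hat\Sigma-\Sigma\|_N\le16\varepsilon$.

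Symmetrizing and clipping the eigenvalues is the Frobenius projection onto a convex set that contains $\Sigma$, so it does not increase the error. Inversion multiplies the error by at most $M^2$. The initial error is therefore at most $e_0$. The failure probability is at most $2m^{-3}\le m^{-2}$. The running time follows from Section 2, since (5) involves $O(m^d)$ supports. ∎

**Proof of Theorem 3.2.** (i) Minimize
$$\mathcal L(\Psi)=\frac{\frac12\|\Psi x\|_2^2-\operatorname{tr}\Psi}{mf}$$
over the compact set $\mathcal K(K,d,M)$, which contains $\Omega$. With $\Delta=\Psi-\Omega$, Lemma 4.1 gives, uniformly over this set,
$$\mathcal L(\Psi)-\mathcal L(\Omega)=\frac{\operatorname{tr}(\Delta\Sigma\Delta^T)+\langle xx^T-\Sigma,\Psi^T\Psi-\Omega^2\rangle}{2mf}\ge\frac{\|\Delta\|_N^2}{2M}-C(\lambda\|\Delta\|_N+\lambda^2).$$
At the minimizer the left side is nonpositive, so $\|\Delta\|_N\le C\lambda$.

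(ii) Apply Steps 1 and 2 of Section 2.3 to the estimator in (i), symmetrize, and use Theorem 5.1.

(iii) Let $n=\lfloor m/2\rfloor$. For a permutation $\pi$ of $\{1,\dots,n\}$, let $J_\pi$ be the adjacency matrix of the matching that joins $a$ to $n+\pi(a)$. For $c_1\le1/2$, the matrices $\Omega_\pi=(I+c_1\lambda J_\pi)\otimes I$ satisfy (A1)–(A3).

A Hamming ball of radius $n/2$ contains at most $2^nn^{n/2}$ permutations. So there are at least $\exp(cm\log m)$ permutations at mutual distance greater than $n/2$. The corresponding matrices are at least $c_1\lambda/2$ apart in $\|\cdot\|_N$. Each law has Kullback–Leibler divergence at most $Cc_1^2\lambda^2mf=Cc_1^2m\log m$ from $N(0,I)$. For small $c_1$, Fano's inequality gives the claim. ∎

**Proof of Proposition 3.4.** The two matchings define a bijection $\psi$ from the entries in the upper half of $X$ to those in the lower half. Let $\alpha$ and $\beta$ be multisets of upper and lower entries, and let $H_\alpha,H_\beta$ be the corresponding orthonormal Hermite polynomials. Given $\psi$,
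$$\mathbb E_1[H_\alpha H_\beta\mid\psi]=\rho^{|\alpha|}\mathbf 1\{\beta=\psi\alpha\}.$$
Expand $p$ in this basis and apply Cauchy–Schwarz. With an independent copy $\psi'$,
$$(\mathbb E_1p-\mathbb E_0p)^2\le\operatorname{Var}_0(p)\sum_{1\le l\le1/(8\rho^2)}\rho^{2l}\,\mathbb E\#\{\alpha:|\alpha|=l,\ \psi^{-1}\psi'\alpha=\alpha\}.$$

The map $\psi^{-1}\psi'$ applies independent uniform permutations to the upper rows and to the first half of the columns. On the second half of the columns it applies a permutation with the same cycle type as on the first half. The number of fixed multisets depends only on cycle types. By Burnside's lemma, its expectation is the number of orbits of multisets of size $l$ in $[f/2]\times[m/2]\times\{1,2\}$, under permutations of the first two coordinates.

Every orbit has a representative that uses an initial segment of the rows and only columns of index at most $l$. Sort its elements by row. There are at most $2^l$ choices for the sequence of rows and $(2l)^l$ for the other coordinates. The sum is therefore at most
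$$\sum_{1\le l\le1/(8\rho^2)}(4l\rho^2)^l\le4\rho^2\sum_{l\ge1}l\,2^{1-l}=16\rho^2.$$
∎
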